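\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{definition}
\declaretheorem[sibling=theorem]{example}

\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
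\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\bigO}[1]{\mathcal{O}\left(#1\right)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\polylog}{polylog}

\title{Conjugate Gradient is Pass-Optimal for Regression\\ in Subquadratic Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketching solves regression in $d$ variables with one pass over the data and roughly $d^2$ space.
The conjugate gradient method solves least squares with roughly $d$ space, but makes $\bigO{\kappa\log\frac1\eps}$ passes, where $\kappa$ is the condition number of the data matrix and $\eps$ is the accuracy.
We show that no algorithm substantially improves on both.
For every fixed $\gamma>0$ and all $\kappa$ and $\frac1\eps$ above a constant, a randomized streaming algorithm with $p$ passes and $S\ge d$ bits of space must have $p=\Omega\left(\kappa\log\frac1\eps\right)$ or $pS=\Omega(d^{2-\gamma})$.
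The bound places no restriction on what the algorithm computes or stores.
It holds for least squares, and for $L_1$, Huber, and every other $M$-estimator of at most quadratic growth.
The proof shows that a short protocol learns little about a product of random unitary matrices beyond a small number of matrix-vector products.
The same method gives tight round lower bounds for distributed least squares and shows that the Lanczos method is nearly pass-optimal for principal component analysis.
\end{abstract}

\section{Introduction}
Suppose the rows $\va_1,\ldots,\va_n$ of a matrix $\A\in\RR^{n\times d}$ arrive in a stream, each with its label $b_i$, and we wish to minimize
\[\calL(\x):=\sum_{i=1}^n M(\ip{\va_i}{\x}-b_i)\]
over $\x\in\RR^d$.
We call the measure function $M:\RR\to\RR^{\ge0}$ \emph{admissible} if it is even, non-decreasing in $|z|$, and zero exactly at $0$, and if $M(z)/z^2$ is non-increasing for $z>0$.
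This covers least squares, the $L_q$ losses for $0<q\le2$, and the Huber, Fair, Cauchy, and Tukey estimators.
An \emph{$\eps$-solution} is a vector $\hat\x$ with $\calL(\hat\x)\le\min_\x\calL(\x)+\eps\calL(0)$.
The \emph{condition number} of $\A$ is the ratio $\kappa$ of its extreme singular values, so the least squares Hessian has condition number $\kappa^2$.

Streaming algorithms for this problem come in two kinds.
Those based on sketching and sampling make one pass, but store at least $d^2$ numbers~\cite{CW09,CW15}.
Iterative methods store a few vectors, but spend a pass on each iteration.
For least squares, the conjugate gradient (CG) method~\cite{HS52} finds an $\eps$-solution in $\bigO{\kappa\log\frac1\eps}$ passes.
Mahabadi, Woodruff, and Zhou~\cite{MWZ22} connected the two approaches by showing that sketches can pack many iterations into one pass.
They simulate $T$ steps of stochastic gradient descent with importance sampling in a single pass, using $Td^2\polylog(Tnd)$ words.

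When $d$ is large, the factor $d^2$ is the very cost that leads one to use a gradient method.
It is therefore natural to ask whether iterations can be packed into passes with less space.
For instance, can an algorithm with $d^{1.5}$ bits solve every problem of condition number $d^{0.4}$ in $\polylog(d)$ passes, or even in $d^{0.39}$ passes?
Two examples show why the usual arguments about rounds do not answer this.

\begin{example}
Let $\A=I-(1-\frac1k)Z$ for a permutation matrix $Z$, and let $\vb$ be a coordinate vector.
Solving $\A\x=\vb$ amounts to following about $k$ pointers, which is the standard source of round lower bounds~\cite{NW93}.
However, $\bigO{d\log d}$ bits store the entire input.
\end{example}

\begin{example}
\label{ex:soft}
Let $Z$ instead be a dense unitary matrix.
An algorithm that stores the action of $Z$ on a random subspace of dimension $\delta d$ can advance a $\delta$-fraction of the squared norm of a vector without reading the stream.
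Thus no iterate is ever fully hidden, and a proof that counts this as an error of $\delta$ per pass stops after $\frac1\delta$ passes.
The algorithm may also store information that is not a matrix-vector product at all, such as the signs of a $\delta$-fraction of the entries.
\end{example}

Existing lower bounds avoid these difficulties by restricting the algorithm or changing the problem.
Krylov methods are known to be optimal or nearly optimal among algorithms that access $\A$ only through gradients or matrix-vector products~\cite{NY83,SER18,BHSW20,CDL23,BN23,DEM26}.
Arjevani and Shamir~\cite{AS15} proved round lower bounds for distributed quadratic minimization under a structural assumption on the iterates, and an unconditional bound for one round.
Kacham and Woodruff~\cite{KW23} allowed $d^{2-\gamma}$ general linear measurements per round, and proved lower bounds of $\Omega\left(\frac{\log d}{\log\log d}\right)$ rounds for matrix recovery problems.
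For unrestricted algorithms, quadratic space bounds are known for one pass~\cite{CW09,DKS19}, and quadratic communication bounds are known for exact linear algebra with no bound on the condition number~\cite{CS91,VWW20}.
There are also memory lower bounds for learners that see each sample once~\cite{SSV19,Ope26} and for algorithms that query a subgradient oracle~\cite{MSSV22,MNS26}.
We know of no earlier lower bound polynomial in $\kappa$ on the number of passes of a general least squares algorithm with, say, $d^{1.1}$ bits of space.

Our main result is such a bound, with the optimal dependence on both $\kappa$ and $\eps$.

\begin{restatable}{theorem}{thmmain}
\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for every admissible $M$.
Let $d\ge C$, $\gamma\in\left[\frac{10}{\log_2d},1\right]$, $\kappa\ge C\gamma^{-6}$, and $0<\eps\le c$.
Suppose a randomized algorithm makes $p$ passes, uses $S\ge d$ bits of space, and outputs an $\eps$-solution with probability at least $\frac23$ whenever $\A\in\RR^{d\times d}$ has condition number at most $\kappa$ and the input entries have $\bigO{\log\frac d\eps}$ bits.
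Then
\[p\ge c\gamma^6\,\kappa\log\frac1\eps\qquad\text{or}\qquad pS\ge c\gamma^8\,d^{2-\gamma}.\]
\end{restatable}

For least squares, CG attains the first alternative, and storing the normal equations nearly attains the second.
Thus for fixed $\gamma$, the number of passes of CG is optimal \emph{up to a constant factor} among all algorithms with $pS=o(d^{2-\gamma})$.
Taking $\gamma=\frac{10}{\log_2d}$ instead gives
\[p\ge\frac{1}{\polylog(d)}\cdot\min\left(\kappa\log\frac1\eps,\ \frac{d^2}{S}\right)\]
for all $\kappa\ge\polylog(d)$.
The range $pS\ll d^2$ is all that a reduction from communication among a few players can reach, since beyond it the players can exchange their inputs.
The theorem concerns worst-case row order, and we do not claim that it is tight for non-quadratic $M$.

In the appendix, we prove the corresponding result for approximating the top singular vector.

\subsection{Our Techniques}
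The hard instance is a system $(I-\rho Z)x=\ve$, where $\rho=1-\frac1k$ and $Z(u,v)=(W_2v,W_1u)$ for random $m\times m$ unitary matrices $W_1,W_2$.
Its solution $\sum_j\rho^jZ^j\ve$ alternates between the two matrices.
Neither matrix appears in the stream.
Each is a product of $\bigO{\gamma^{-2}}$ independent factors, linked by auxiliary variables, and each factor occupies its own segment of the stream.
We view the segments as players, and the factors of $W_j$ as a team.
A pass then consists of one turn of each team.

\paragraph{From bits to matrix-vector products.}
Given the transcript, the factors are independent.
We call a factor \emph{spread} if the transcript carries much less than $m$ bits about its action on any small set of orthonormal vectors.
If a factor is not spread, we reveal its action on the offending vectors, and follow those vectors forward and backward through its team.
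This reveals a few matrix-vector products with $W_j$, and it uses up a proportionate part of the information in the transcript.
Hence $B$ bits of communication cause little more than $B/m$ products to be revealed.
Splitting a distribution into a fixed part and a spread part is an idea from lifting theorems~\cite{RM99,GLM16}, which was applied to pointer chasing in~\cite{MYZ25}.
Here the fixed part is a subspace rather than a set of coordinates.

\paragraph{Products of spread matrices mix.}
A spread factor can still be far from uniform.
The key observation is that averaging a test function over a spread factor $V$ shrinks its gradient.
Indeed, the derivative of $\E\,\varphi(Vx)$ in a direction $h\perp x$ is $\E\re\ip{\nabla\varphi(Vx)}{Vh}$.
Once $Vx$ is given, the gradient is a fixed vector, and aligning $Vh$ with a fixed vector costs $\Omega(m)$ bits.
Each factor therefore contracts the gradient, and the unrevealed part of $W_j$ has almost exactly the low-degree moments of a random unitary matrix.
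Local contraction was used to analyze specific random walks on matrix groups in~\cite{Oli09,BHH16}, and mixing of products of large sets in groups is studied in~\cite{GV19,EKLM24}.
Our lemma needs only an entropy bound on a few columns at a time.

\paragraph{Progress in a turn.}
We measure progress by the energy of the part of the solution that leaves the revealed subspaces.
Since $Z$ is unitary, the energy changes only through the damping $\rho$ and through fluctuations whose mean is almost zero.
The free progress of Example~\ref{ex:soft} thus becomes a small increase in speed, rather than an error that accumulates.
The products revealed during a turn may be chosen in a complicated way, so we do not analyze them one at a time.
Instead, we compare both the start and the end of the turn to the state in which the active team's matrix is \emph{entirely} known.
Most of the other matrix is still unknown, so a vector bounces between the two only a few times, and low-degree moments suffice for both comparisons.
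For fixed $\gamma$, the energy shrinks by a factor of only $1-\bigO{\frac1k}$ per turn on average, so $\Omega\left(k\log\frac1\eps\right)$ turns are needed.

\subsection{Applications}
\label{sec:apps}
We record several consequences of Theorem~\ref{thm:main} and its proof, treating $\gamma$ as a constant.

\paragraph{Relative error regression.}
In our instances $\min\calL=0$ and $\vb$ is a coordinate vector.
If we append a zero row with label $1$, then a $(1+\eps)$-approximate minimizer of the new loss is an $\eps$-solution of the old one.
Hence the same bound holds for $(1+\eps)$-approximate $L_1$, $L_2$, and Huber regression, even when $\x=0$ is already a $2$-approximation.

\paragraph{Ridge regression.}
Our instances have $\norm{\A}=\Theta(1)$ and a solution of norm $\bigO{\kappa}$.
A penalty $\lambda\norm{\x}^2$, with $\lambda$ a small multiple of $\kappa^{-2}$, changes the optimal value by a small constant.
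Thus ridge regression to small constant accuracy requires $\Omega(\norm{\A}/\sqrt\lambda)$ passes unless $pS=\Omega(d^{2-\gamma})$.

\paragraph{Distributed least squares.}
Suppose the rows are divided among a sufficiently large constant number of machines, each of which broadcasts one arbitrary message per round.
Our proof shows that a protocol with $o(d^{2-\gamma})$ total bits needs $\Omega\left(\min\left(\kappa\log\frac1\eps,d\right)\right)$ rounds.
In this range of communication, the rate of accelerated gradient descent is therefore optimal without the structural assumption of~\cite{AS15}.

\paragraph{Principal component analysis.}
The Lanczos method finds a unit vector $\vv$ with $\norm{\A\vv}^2\ge(1-\eps)\norm{\A}^2$ in $\bigO{\eps^{-1/2}\log d}$ iterations~\cite{KW92}.
Theorem~\ref{thm:pca} shows that $\Omega(\eps^{-1/2})$ passes are necessary unless $pS=\Omega(d^{2-\gamma})$.

\subsection{Preliminaries}
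We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\ve$ for the first coordinate vector.
For matrices, $\ip{X}{X'}=\tr(X^*X')$.
A \emph{$t$-frame} is a matrix with $t$ orthonormal columns.
All implied constants in the proofs are absolute.
We work over $\CC$.
Identifying $\CC^n$ with $\RR^{2n}$ preserves norms and condition numbers, so our instances can be made real by doubling the dimension.

A streaming algorithm may be non-uniform, may use unlimited time, and has free access to its random bits.
Its output is a function of these bits and its final state.

We write $D(\mu\|\nu)$ for relative entropy in nats.
We use its chain rule, and the variational inequality $\E_\mu f\le D(\mu\|\nu)+\ln\E_\nu e^f$.
For a random frame or unitary map $X$, we write $D(X)$ for the relative entropy of its law with respect to the uniform (Haar) law.
We also need concentration on the unitary group.

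\begin{theorem}[{\cite[Chapter 5]{Mec19}}]
\label{thm:conc}
There is an absolute constant $C_0\ge1$ with the following property.
If $Y$ is Haar distributed on $U(n)$ and $f:U(n)\to\RR$ is $\Lambda$-Lipschitz in the Frobenius norm, then $\E\exp(s(f(Y)-\E f(Y)))\le\exp(C_0s^2\Lambda^2/n)$ for all real $s$.
In particular, $\Var f(Y)\le2C_0\Lambda^2/n$.
\end{theorem}

Throughout, $m$ exceeds a sufficiently large absolute constant, and $\ell$ is an integer with $100\le\ell\le25\log_2m$.
We set
\[\theta=m^{-25/\ell},\qquad L=\ell^2,\qquad t=4\ell,\qquad D_0=\frac{\theta^2m}{16C_0},\qquad N=\left\lfloor\frac{\theta^2m}{1000C_0}\right\rfloor.\]
Note that $m^{-1/4}\le\theta\le\frac12$, so $N=\Omega(\sqrt m)$ and $N\le\frac m2$.

There are $2L$ players, who hold independent Haar matrices $V_1,\ldots,V_{2L}\in U(m)$.
The first $L$ players form team $1$ and the others form team $2$.
Let
\[W_1=V_L\cdots V_1,\qquad W_2=V_{2L}\cdots V_{L+1},\qquad Z(u,v)=(W_2v,W_1u)\quad\text{for }u,v\in\CC^m.\]
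In a \emph{protocol}, the players write bits on a blackboard.
Each bit is a measurable function of the speaker's matrix and the earlier bits.
The transcript determines the next speaker and the output $\hat x\in\CC^{2m}$.
A protocol has $\tau$ \emph{turns} if it consists of $\tau$ phases, in which the two teams speak alternately.
There is no limit on the interaction within a turn.

\section{Protocol Decomposition}
\label{sec:decomp}
We show in this section that after each turn, $W_1$ and $W_2$ can be regarded as known on small subspaces and nearly uniform elsewhere.
We use the following notion of near uniformity.

\begin{definition}
A random unitary map between two spaces of dimension $n\in[\frac m2,m]$ is \emph{pseudorandom} if, in any fixed orthonormal bases, every monomial of degree at most $t$ in its entries and their conjugates has expectation within $m^{-24\ell}$ of its Haar expectation.
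\end{definition}

Section~\ref{sec:mix} gives a sufficient condition for a product to be pseudorandom, and Section~\ref{sec:repair} shows how to maintain that condition.

\subsection{Mixing of Spread Matrices}
\label{sec:mix}
Fix $n\in[\frac m2,m]$.
We call a random $V\in U(n)$ \emph{spread} if $D(VX)\le D_0$ for every fixed $2t$-frame $X$.

Let $\varphi$ be a real polynomial in the real and imaginary parts of $X\in\CC^{n\times t}$.
At a $t$-frame $X$, we call a direction $H$ \emph{horizontal} if $X^*H=0$.
Let $\nabla\varphi(X)$ be the projection of the Euclidean gradient onto the horizontal directions, and let $|\varphi|_h$ be the maximum of $\norm{\nabla\varphi(X)}_F$ over all $t$-frames.

\begin{lemma}
\label{lem:contract}
If $V$ is spread and $\psi(X)=\E\,\varphi(VX)$, then $|\psi|_h\le\theta\,|\varphi|_h$.
\end{lemma}
\begin{proof}
Fix a $t$-frame $X$ and a horizontal $H$ with $\norm{H}_F=1$.
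Write $H=UJ$, where $U$ is a $t$-frame orthogonal to $X$ and $J\in\CC^{t\times t}$ has $\norm{J}_F=1$.
Since $VH$ is horizontal at $VX$, the derivative of $\psi$ in direction $H$ is $\E f(VX,VU)$, where
\[f(X',U')=\re\ip{\nabla\varphi(X')J^*}{U'}.\]
Suppose $(X',U')$ is a uniform $2t$-frame.
Given $X'$, the frame $U'$ is uniform in a space of dimension $n-t\ge\frac m4$.
As a function of $U'$, the quantity $f$ has mean zero and is $|\varphi|_h$-Lipschitz.
Theorem~\ref{thm:conc} therefore gives $\ln\E e^{sf(X',U')}\le4C_0s^2|\varphi|_h^2/m$.
By the variational inequality and spreadness, for all $s>0$,
\[\E f(VX,VU)\le\frac{D_0}{s}+\frac{4C_0s|\varphi|_h^2}{m}.\]
The infimum over $s$ is $4|\varphi|_h\sqrt{C_0D_0/m}=\theta|\varphi|_h$.
\end{proof}

\begin{lemma}
\label{lem:mix}
A product $Y$ of $L$ independent spread matrices is pseudorandom.
\end{lemma}
\begin{proof}
A monomial of degree at most $t$ involves at most $t$ columns.
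Its real part therefore has the form $\varphi(YX_0)$ for a fixed $t$-frame $X_0$, with $|\varphi|_h\le t$.
The same is true of its imaginary part.
Let $\psi(X)=\E\,\varphi(YX)$.
Applying Lemma~\ref{lem:contract} once per factor gives $|\psi|_h\le t\theta^L=tm^{-25\ell}$.

Given $t$-frames $X$ and $X'$, choose a $t$-frame $U$ orthogonal to both.
The curve $X\cos a+U\sin a$, for $0\le a\le\frac\pi2$, consists of $t$-frames, and its velocity is horizontal with norm $\sqrt t$.
Joining $X$ to $U$ and then $U$ to $X'$ in this way shows that $|\psi(X)-\psi(X')|\le\pi\sqrt t\,|\psi|_h$.
The average of $\psi$ over a uniform frame equals the average of $\varphi$ over a uniform frame.
Hence the expectation of the monomial is within $2\pi t^{3/2}m^{-25\ell}\le m^{-24\ell}$ of its Haar expectation.
\end{proof}

\subsection{Repair Procedure}
\label{sec:repair}
We extend the transcript by further announcements.
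These are used only in the analysis, and do not affect the messages of the protocol.
The transcript and the announcements together form the \emph{history}.

We describe the announcements for team $1$, since team $2$ is symmetric.
We maintain subspaces $F_0,\ldots,F_L$ with $V_iF_{i-1}=F_i$, such that the history determines $V_i$ on $F_{i-1}^\perp$.
Initially $F_i=\CC^m$ for all $i$.
The \emph{remainder} of player $i$ is the restriction $V_i:F_{i-1}\to F_i$.

To \emph{trace} a frame $X_i$ in $F_i$, players $j=i+1,\ldots,L$ successively announce $X_j=V_jX_{j-1}$, and players $j=i,\ldots,1$ successively announce $X_{j-1}=V_j^*X_j$.
Each $F_j$ is then replaced by the orthogonal complement of $X_j$ within $F_j$.
Tracing reveals the products $W_1X_0=X_L$.
We write $Q_1=F_0^\perp$ for the subspace on which $W_1$ has been revealed, and define $Q_2$ in the same way for team $2$.

We append to the protocol two silent turns, one for each team, in which the output is traced.
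Algorithm~\ref{alg:repair} gives the whole process.

\begin{algorithm}[!htb]
\caption{Extending the transcript of a protocol with $\tau$ turns}
\label{alg:repair}
\begin{algorithmic}[1]
\For{$s=1$ to $\tau+2$}
\State Let $j$ be the active team, and let $F_0,\ldots,F_L$ be its subspaces.
\If{$s\le\tau$}
\State Run turn $s$ of the protocol.
\Else
\State Project the $j$-th half of $\hat x$ onto $F_0$. If the result is non-zero, normalize and trace it.
\EndIf
\While{some remainder $V$ of team $j$ is not spread given the history}
\State Trace a $2t$-frame $X$ in its domain with $D(VX)>D_0$. \Comment{A \emph{repair}}
\EndWhile
\State Let $\calH_s$ be the history so far.
\EndFor
\end{algorithmic}
\end{algorithm}

The frame in a repair can be chosen measurably.
Indeed, $D(VX)$ is lower semicontinuous in $X$, so we may take the first suitable frame from a countable dense set.
If a trace would bring the total number of traced columns above $N$, we declare an \emph{overflow}.
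In that case the active team announces all of its matrices, this completes $\calH_s$, and the process stops.

\begin{theorem}
\label{thm:decomp}
There is an absolute constant $c_1>0$ such that for every protocol with at most $B\le c_1\theta^4m^2/\ell$ bits, an overflow has probability at most $\frac1{100}$.
If no overflow has occurred by the end of turn $s\ge0$, then for $j\in\{1,2\}$:
\begin{enumerate}
\item The history $\calH_s$ determines $Q_j$ and the restriction of $W_j$ to $Q_j$, and $\dim Q_j\le N$.
\item Given $\calH_s$, the map $W_j:Q_j^\perp\to(W_jQ_j)^\perp$ is pseudorandom.
\item If $s=\tau+2$, then $\hat x\in Q_1\oplus Q_2$.
\end{enumerate}
Moreover, $Q_j$ changes only during the turns of team $j$.
\end{theorem}
\begin{proof}
Every bit and every announcement is a function of the earlier history and one player's matrix.
By induction, the matrices are independent given the history, and only the speaker's conditional law changes at each step.
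At the end of a turn, the remainders of the active team are spread by construction.
Those of the other team are unchanged, and so they are still spread.
The second claim now follows from Lemma~\ref{lem:mix}.
The other structural claims hold by construction.

It remains to bound the probability of an overflow.
Let $\Delta\ge0$ be the sum of $D(V)$ over the $2L$ remainders $V$, under their conditional laws.
Initially $\Delta=0$.
A bit increases $\Delta$ in expectation by its conditional mutual information with the speaker's matrix, which is at most $\ln2$.

Now suppose a player announces $VX$, where $X$ is a frame determined by the earlier history.
Conditioning the Haar law on $VX$ gives the Haar law on the new remainder.
By the chain rule, this player's term decreases in expectation by $D(VX)\ge0$.
The same holds for an announcement of $V^*X$.
Thus no trace increases $\Delta$ in expectation, and a repair decreases it in expectation by at least $D_0$.

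Stop the process just before an overflow, so that it has a bounded number of steps.
Since $\Delta\ge0$, the expected number of repairs is at most $B/D_0$.
An overflow requires at least $\frac{N-2}{2t}-1\ge\frac N{4t}$ repairs.
By Markov's inequality, its probability is at most $\frac{4tB}{ND_0}=\bigO{c_1}$.
\end{proof}

\section{Lower Bound and Analysis}
\label{sec:lower}
Let $2\le k\le m$ and $\rho=1-\frac1k$.
We first prove the following bound for protocols, and then embed the system $(I-\rho Z)x=\ve$ in a stream.

\begin{restatable}{theorem}{thmprotocol}
\label{thm:protocol}
There are absolute constants $c_2,C_2>0$ such that the following holds whenever $\lambda:=C_2\ell^4/k\le\frac14$.
For every protocol with at most $c_1\theta^4m^2/\ell$ bits and $\tau\le c_2m/\ell^6$ turns, with probability at least $\frac9{10}$,
\[\norm{\ve-(I-\rho Z)\hat x}\ge\frac{\exp(-\lambda(\tau+2))}{2\sqrt k}.\]
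\end{restatable}

\subsection{Unexplored Energy}
For a subspace $Q=Q_1\oplus Q_2$, let $P$ be the orthogonal projection onto $Q^\perp$, and let $K=Z(I-P)$ be the known part of $Z$.
Define
\[R=(I-\rho K)^{-1},\qquad r=PR\ve,\qquad\calE=\norm{r}^2,\qquad\chi=\tr(R+R^*-I).\]
The vector $R\ve$ is the part of the solution that can be computed from $K$, and $r$ is the part of that vector on which $Z$ is unknown.
We call $\calE$ the \emph{unexplored energy}.
The quantity $\chi$ will control how long a typical new vector stays inside $Q$.
Note that $\norm{R}\le k$, and that initially $\calE=1$ and $\chi=2m$.

\begin{lemma}
\label{lem:energy}
Let $P'$ be the orthogonal projection onto $(ZQ)^\perp$.
\begin{enumerate}
\item Every $x\in Q$ satisfies $\norm{\ve-(I-\rho Z)x}^2\ge\calE/(2k)$.
\item We have $\norm{RP'}_F^2\le\chi$. In particular, $\chi\ge0$.
\item Every $g\in(ZQ)^\perp$ satisfies $\norm{\rho PRg}^2+(1-\rho^2)\norm{Rg}^2=\norm{g}^2$ and $\norm{PRg}\le\norm{g}$.
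\end{enumerate}
\end{lemma}
\begin{proof}
Expanding $\rho K=I-R^{-1}$ gives
\[R+R^*-I=R^*(I-\rho^2K^*K)R=R(I-\rho^2KK^*)R^*.\]
Since $K^*K=I-P$ and $KK^*=I-P'$, this matrix dominates both $R^*PR$ and $RP'R^*$ in the positive semidefinite order.
This proves the second claim, and shows that $\norm{PR}^2\le2\norm{R}\le2k$.
For $x\in Q$ we have $Zx=Kx$ and $Px=0$, so $PR(\ve-(I-\rho Z)x)=r$.
The first claim follows.

For the third claim, let $x=Rg$.
Then $x=g+\rho Kx$ and $g\perp Kx$, so
\[\norm{x}^2=\norm{g}^2+\rho^2\left(\norm{x}^2-\norm{Px}^2\right).\]
This is the stated identity.
It also shows that $\norm{x}\ge\norm{g}$, and substituting this into the identity gives $\norm{Px}\le\norm{g}$.
\end{proof}

\subsection{A Single Turn}
The next lemma describes a vector that passes repeatedly through a pseudorandom map and a low-rank return map.

\begin{lemma}
\label{lem:moments}
Let $Y:F\to F'$ be pseudorandom, and let $\Theta:F'\to F$ be a fixed map with norm at most $\rho$ and rank at most $N$.
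Set $T=Y(I-\Theta Y)^{-1}$.
For all fixed unit vectors $u\in F$ and $v\in F'$, and every fixed linear map $\Gamma$ on $F'$ with $\norm{\Gamma}\le1$,
\[\norm{\E T}\le m^{-6},\qquad\E|\ip{v}{Tu}|^2=\bigO{\frac{\ell^4}{m}},\qquad\Var\norm{\Gamma Tu}^2=\bigO{\frac{\ell^6}{m}}.\]
Consequently, $\E\norm{\Gamma Tu}^2=\bigO{\ell^4\norm{\Gamma}_F^2/m}$.
\end{lemma}
\begin{proof}
Let $T_\ell=\sum_{j=0}^{\ell-1}Y(\Theta Y)^j$.
Then $T-T_\ell=T(\Theta Y)^\ell$ and $\norm{T}\le k\le m$.

Suppose first that $Y$ is Haar.
Its law is invariant under multiplication by a phase, so $\E T_\ell=0$.
The map $Y\mapsto T_\ell u$ is $\ell^2$-Lipschitz, and $\norm{T_\ell u}\le\ell$.
Theorem~\ref{thm:conc} thus gives
\[\E|\ip{v}{T_\ell u}|^2=\bigO{\ell^4/m},\qquad\Var\norm{\Gamma T_\ell u}^2=\bigO{\ell^6/m}.\]
To bound the tail of the series, choose orthogonal projections $\Pi,\Pi'$ of rank $N$ with $\Theta=\Pi\Theta\Pi'$.
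Then $\norm{(\Theta Y)^\ell}\le\norm{\Pi'Y\Pi}^{\ell-1}$.
Take $\frac14$-nets of size at most $9^{2N}$ for the unit spheres of the two ranges.
The norm $\norm{\Pi'Y\Pi}$ is at most twice the maximum of $\re\ip{v'}{Yu'}$ over these nets.
By Theorem~\ref{thm:conc} and a union bound,
\[\Pr\left[\norm{\Pi'Y\Pi}>\theta\right]\le9^{4N}\exp\left(-\frac{\theta^2m}{32C_0}\right)\le\exp(-\Omega(\sqrt m)).\]
Since $\theta^{\ell-1}\le m^{-24}$, we obtain $\E\norm{(\Theta Y)^\ell}_F^2\le m^{-40}$.

Now let $Y$ be pseudorandom.
As a polynomial in the entries of $Y$, the quantity $\ip{v}{T_\ell u}$ has degree at most $\ell$, and the absolute values of its coefficients sum to at most $\ell m^{2\ell}$.
The same holds for each entry of $(\Theta Y)^\ell$.
By the singular value decomposition, $\norm{\Gamma w}^2=\sum_i\sigma_i^2|\ip{v_i}{w}|^2$, with at most $m$ terms, unit vectors $v_i$, and $\sigma_i\le1$.
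It follows that each of
\[\ip{v}{T_\ell u},\qquad|\ip{v}{T_\ell u}|^2,\qquad\norm{\Gamma T_\ell u}^2,\qquad\norm{\Gamma T_\ell u}^4,\qquad\norm{(\Theta Y)^\ell}_F^2\]
is a polynomial of degree at most $t=4\ell$ in the entries and their conjugates, with coefficient sum at most $m^{10\ell}$.
Their expectations are therefore within $m^{-14\ell}$ of the Haar expectations.

In particular, $\E\norm{T-T_\ell}^2\le2m^{-38}$.
Replacing $T_\ell$ by $T$ changes $\ip{v}{T_\ell u}$ and $\norm{\Gamma T_\ell u}^2$ by at most $2m\norm{T-T_\ell}$, which has $L^2$ norm at most $m^{-17}$.
This proves the three displayed bounds.
The last claim follows from the second bound and the singular value decomposition of $\Gamma$.
\end{proof}

Fix a team $j$.
Let $P^\circ,R^\circ,\calE^\circ,\chi^\circ$ denote the quantities obtained when $Q_j$ is replaced by all of $\CC^m$ and the other subspace is left unchanged.
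These depend on the unrevealed part of $W_j$.

\begin{lemma}
\label{lem:turn}
Condition on a history $\calH_s$ in which no overflow has occurred.
For either choice of $j$,
\begin{equation}
\label{eq:upper}
|\E\chi^\circ-\chi|\le4m^{-3},\qquad\E\calE^\circ\le(1+2m^{-6})\calE.
\end{equation}
If also $\chi\le300m$ and $\calE>0$, then for a sufficiently large absolute constant $C_2$,
\begin{equation}
\label{eq:lower}
\E\left[\calE^\circ/\calE\right]\ge1-\frac{C_2\ell^4}{k},\qquad\Var\left(\calE^\circ/\calE\right)=\bigO{\frac{\ell^6}{m}}.
\end{equation}
\end{lemma}
\begin{proof}
We take $j=1$, as the other case is symmetric.
Let $F=Q_1^\perp\oplus0$ and $F'=0\oplus(W_1Q_1)^\perp$, and let $P_F$ be the orthogonal projection onto $F$.
By Theorem~\ref{thm:decomp}, the restriction $Y:F\to F'$ of $Z$ is pseudorandom.
Define the following maps on $F'$:
\[\Phi=\rho PR,\qquad\Theta=P_F\Phi,\qquad\Gamma=\sqrt{1-\rho^2}\,R.\]
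They are determined by the history.
Lemma~\ref{lem:energy} gives $\Phi^*\Phi+\Gamma^*\Gamma=I$, $\norm{\Phi}\le\rho$, and $\norm{\Gamma}_F^2\le2\chi/k$.
For $g\in F'$, the first half of $Rg=g+\rho KRg$ lies in $W_2Q_2$.
Hence $\Theta$ has rank at most $N$, and Lemma~\ref{lem:moments} applies to $T=Y(I-\Theta Y)^{-1}$.

Revealing $W_1$ replaces $K$ by $K+YP_F$.
For a vector $w$, let $x=R^\circ w$ and $g=YP_Fx$.
Then $x=Rw+\rho Rg$, so $g=Y(P_FRw+\Theta g)$, and thus $g=TP_FRw$.
In other words,
\[R^\circ=R+\rho RTP_FR.\]
It follows that $|\E\tr(R^\circ-R)|\le2m\cdot k^2\cdot m^{-6}\le2m^{-3}$, which is the bound on $\chi^\circ$.

Now take $w=\ve$, so that $g=TP_Fr$ and $Px=r+\Phi g$.
Since $P^\circ=P-P_F$ and $\norm{P_Fx}=\norm{g}$,
\[\calE^\circ=\norm{r+\Phi g}^2-\norm{g}^2=\calE+2\re\ip{\Phi^*r}{TP_Fr}-\norm{\Gamma TP_Fr}^2.\]
By Lemma~\ref{lem:moments}, the middle term has mean at most $2m^{-6}\calE$ in absolute value, and variance $\bigO{\ell^4\calE^2/m}$.
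The quantity $\norm{\Gamma TP_Fr}^2$ is non-negative, with mean $\bigO{\frac{\ell^4\chi}{km}\calE}$ and variance $\bigO{\ell^6\calE^2/m}$.
The remaining claims follow, using $k\le m$.
\end{proof}

We now apply Lemma~\ref{lem:turn} at both ends of every turn.

\thmprotocol*
\begin{proof}
Let $\tau'=\tau+2$, and let $\calE_s,\chi_s$ be the values after turn $s$.
Let $\calE_s^\circ,\chi_s^\circ$ be the values when the matrix of the team active in turn $s$ is entirely known.
The other team's subspace does not change during the turn.
Hence $\calE_s^\circ$ and $\chi_s^\circ$ are the \emph{same random variables} whether they are defined at the start of the turn or at its end.
If turn $s$ overflows, we set $\chi_s=\chi_s^\circ$ and keep it constant afterward.

We first control $\chi$.
Applying \eqref{eq:upper} to both $\calH_s$ and $\calH_{s-1}$ gives
\[\E[\chi_s\mid\calH_{s-1}]\le\chi_{s-1}+8m^{-3}.\]
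Thus $\chi_s+8m^{-3}(\tau'-s)$ is a non-negative supermartingale with initial value at most $3m$.
By the maximal inequality, $\chi_s\le300m$ for all $s$ with probability at least $\frac{99}{100}$.

Call turn $s$ \emph{regular} if there was no earlier overflow, $\chi_{s-1}\le300m$, and $\calE_{s-1}>0$.
This event is determined by $\calH_{s-1}$.
For a regular turn, define
\[\xi_s=\frac{\E[\calE_s^\circ\mid\calH_s]}{\calE_{s-1}},\qquad\zeta_s=\xi_s-\E[\xi_s\mid\calH_{s-1}],\]
and otherwise set $\zeta_s=0$.
By \eqref{eq:lower}, a regular turn has $\xi_s\ge1-\lambda+\zeta_s$.
Conditional expectation does not increase variance, so \eqref{eq:lower} also gives $\E\zeta_s^2=\bigO{\ell^6/m}$.
The $\zeta_s$ are martingale differences, and hence for sufficiently small $c_2$,
\[\E\Big(\sum_s\zeta_s\Big)^2=\sum_s\E\zeta_s^2\le10^{-4}.\]
Therefore $\sum_s\zeta_s^2\le\frac1{16}$ and $|\sum_s\zeta_s|\le\frac14$ with probability at least $\frac{99}{100}$.

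Suppose these two inequalities hold, $\chi_s\le300m$ for all $s$, and there is no overflow.
By Theorem~\ref{thm:decomp}, this happens with probability at least $\frac9{10}$.
In a regular turn, \eqref{eq:upper} applied to $\calH_s$ gives
\[\frac{\calE_s}{\calE_{s-1}}\ge\frac{\xi_s}{1+2m^{-6}}\ge\frac{1-\lambda+\zeta_s}{1+2m^{-6}}>0,\]
because $\lambda\le\frac14$ and $|\zeta_s|\le\frac14$.
By induction, every turn is regular.
Using $\ln(1+z)\ge z-z^2$ for $z\ge-\frac12$, we obtain
\[\ln\calE_{\tau'}\ge\sum_{s=1}^{\tau'}\left(\zeta_s-2\zeta_s^2-2\lambda-2m^{-6}\right)\ge-2\lambda\tau'-\frac12.\]
Finally, $\hat x\in Q_1\oplus Q_2$ after turn $\tau'$.
Lemma~\ref{lem:energy} then gives
\[\norm{\ve-(I-\rho Z)\hat x}^2\ge\frac{\calE_{\tau'}}{2k}\ge\frac{\exp(-2\lambda\tau')}{4k}.\qedhere\]
\end{proof}

\subsection{Reduction to Regression}
\label{sec:reduction}
It remains to write $(I-\rho Z)x=\ve$ as a system in which each row is known to a single player.
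We use variables $z=(z_0,\ldots,z_{2L-1})\in(\CC^m)^{2L}$ and $y\in\CC$, and set
\[\mu=\rho^{1/L},\qquad\eta=\frac1{Lk}.\]
Let $U$ be the unitary map with $(Uz)_i=V_iz_{i-1}$ for $1\le i\le2L$, where block $2L$ means block $0$.
Define
\[G=I-\mu U,\qquad\A_0=\begin{bmatrix}G&-\sqrt\eta\,\ve\\0&\eta\end{bmatrix},\qquad\vb=\begin{bmatrix}0\\1\end{bmatrix}.\]
The rows of block $i$ depend only on $V_i$, and the last row is public.
The weakly coupled variable $y$ serves to cancel the factor $\sqrt k$ in Theorem~\ref{thm:protocol}.

\begin{lemma}
\label{lem:instance}
The instance has the following properties.
\begin{enumerate}
\item We always have $\norm{G^{-1}}\le1/\eta$ and $\norm{\A_0}\le4$.
\item With probability at least $\frac{99}{100}$, we have $\norm{G^{-1}\ve}\le10/\sqrt\eta$, and in that case $\norm{\A_0^{-1}}\le12/\eta$.
\item For any $(z,y)$ with $y\ne0$, the vector $\hat x=(z_0,z_L)/(\sqrt\eta\,y)$ satisfies
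\[\norm{\ve-(I-\rho Z)\hat x}\le\frac{\norm{Gz-\sqrt\eta\,y\ve}}{\eta|y|\sqrt k}.\]
\end{enumerate}
\end{lemma}
\begin{proof}
Bernoulli's inequality gives $\mu\le1-\eta$, which implies the first claim.
The law of $U$ is invariant under multiplication by a phase, so the cross terms in $\norm{\sum_j\mu^jU^j\ve}^2$ have mean zero.
Hence $\E\norm{G^{-1}\ve}^2=\frac1{1-\mu^2}\le\frac1\eta$.
The second claim follows from Markov's inequality and
\[\A_0^{-1}=\begin{bmatrix}G^{-1}&G^{-1}\ve/\sqrt\eta\\0&1/\eta\end{bmatrix}.\]
For the third claim, let $w_1,\ldots,w_{2L}$ be the blocks of $w=Gz-\sqrt\eta\,y\ve$.
By telescoping,
\[z_L-\rho W_1z_0=\sum_{i=1}^L\mu^{L-i}V_L\cdots V_{i+1}w_i,\qquad
z_0-\sqrt\eta\,y\ve-\rho W_2z_L=\sum_{i=L+1}^{2L}\mu^{2L-i}V_{2L}\cdots V_{i+1}w_i.\]
By Cauchy--Schwarz, the concatenation of these two vectors has norm at most $\sqrt L\norm{w}$.
Dividing by $\sqrt\eta\,|y|$ gives the claim, since $\sqrt{L/\eta}=1/(\eta\sqrt k)$.
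\end{proof}

\thmmain*
\begin{proof}
Assume that $pS<c\gamma^8d^{2-\gamma}$, and set
\[\ell=\left\lceil\frac{100}\gamma\right\rceil,\qquad m=\left\lfloor\frac{d-2}{4L}\right\rfloor,\qquad k=\min\left(m,\left\lfloor\frac\kappa{50L}\right\rfloor\right).\]
For sufficiently large $C$, we have $m\ge\sqrt d$, $100\le\ell\le25\log_2m$, and $\lambda=C_2\ell^4/k\le\frac14$.

Each player rounds her rows of $\A_0$ to $\bigO{\log\frac d\eps}$ bits per entry, so that the resulting matrix $\A$ satisfies $\norm{\A-\A_0}\le\eps\eta/1000$.
On the event of Lemma~\ref{lem:instance}, we have $\norm{\A^{-1}}\le12.2/\eta$, and $\A$ has condition number at most $50Lk\le\kappa$.
The real form of $\A$ has dimension $4Lm+2\le d$.
We pad it with an identity block and zero labels, which preserves these bounds.

Stream the blocks in the order $1,\ldots,2L$, followed by the public rows.
The players simulate the algorithm by writing its state on the blackboard after each block.
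This is a protocol with $\tau=2p$ turns and $2LpS$ bits.
We have $\theta^4\ge m^{-\gamma}$ and $m=\Theta(d/\ell^2)$, and $p<c\gamma^8d$ because $S\ge d$.
For sufficiently small $c$, the protocol therefore satisfies both hypotheses of Theorem~\ref{thm:protocol}.

Suppose the event of Lemma~\ref{lem:instance} holds and the algorithm outputs an $\eps$-solution.
Discard the padding coordinates and call the result $\hat\x=(z,y)$.
Since $\A$ is invertible, $\calL(\hat\x)\le\eps M(1)$.
Every real coordinate $a$ of $\A\hat\x-\vb$ then has $|a|<1$, by monotonicity of $M$.
Admissibility gives $M(a)\ge a^2M(1)$, and summing over coordinates shows that $\norm{\A\hat\x-\vb}\le\sqrt\eps$.
Hence $\norm{\hat\x}\le25/\eta$ and $\norm{\A_0\hat\x-\vb}\le2\sqrt\eps$.
In particular,
\[\eta|y|\ge\frac12,\qquad\norm{Gz-\sqrt\eta\,y\ve}\le2\sqrt\eps.\]
Lemma~\ref{lem:instance} then produces $\hat x$ with $\norm{\ve-(I-\rho Z)\hat x}\le4\sqrt{\eps/k}$.

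This happens with probability at least $\frac23\cdot\frac{99}{100}$, and we can fix the random bits of the algorithm so that this remains true.
By Theorem~\ref{thm:protocol}, $8\sqrt\eps\ge\exp(-\lambda(2p+2))$.
Since $\eps\le c$ and $p\ge1$, we conclude that
\[p=\Omega\left(\frac{k}{\ell^4}\log\frac1\eps\right).\]
If $k=m$, this contradicts $p<c\gamma^8d$ for sufficiently small $c$.
Hence $k=\lfloor\kappa/(50\ell^2)\rfloor$, and $p=\Omega\left(\gamma^6\kappa\log\frac1\eps\right)$.
\end{proof}

\paragraph{Distributed protocols.}
The proof uses the streaming algorithm only through the number of turns and the total number of bits.
A round in which each of the $2L=\bigO{\gamma^{-2}}$ machines broadcasts once can be simulated by two turns.
Thus with the parameters of Theorem~\ref{thm:main}, a protocol with at most $c\gamma^8d^{2-\gamma}$ bits, whose transcript determines an $\eps$-solution with probability at least $\frac23$, needs $\Omega\left(\min\left(\gamma^6\kappa\log\frac1\eps,\ \gamma^8d\right)\right)$ rounds.
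This is the claim made in Section~\ref{sec:apps}.

\appendix
\section{Principal Component Analysis}
The solution of our hard system spans the kernel of a matrix whose rows are divided among the players.
Each player can replace her rows by complementary ones, which turns this kernel vector into the top singular vector.
This gives the following result.

\begin{theorem}
\label{thm:pca}
There are absolute constants $c,C>0$ such that the following holds for $d\ge C$, $\gamma\in\left[\frac{10}{\log_2d},1\right]$, and $\eps\in(0,1)$.
Suppose a randomized algorithm makes $p\ge1$ passes and uses $S\ge d$ bits of space.
Suppose that for every real matrix $\A$ with $d$ columns, $\bigO{d}$ rows, and $\bigO{\log\frac d\eps}$-bit entries, it outputs with probability at least $\frac23$ a unit vector $\vv$ with $\norm{\A\vv}^2\ge(1-\eps)\norm{\A}^2$.
Then
\[p\ge\frac{c\gamma^6}{\sqrt\eps}\qquad\text{or}\qquad pS\ge c\gamma^8d^{2-\gamma}.\]
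\end{theorem}
\begin{proof}
Assume that $pS<c\gamma^8d^{2-\gamma}$.
Choose $\ell$ and $m$ as in the proof of Theorem~\ref{thm:main}, and let
\[k=\min\left(m,\left\lfloor\frac1{800L\sqrt\eps}\right\rfloor\right).\]
For sufficiently large $C$ we have $m\ge4C_2\ell^4$.
So if $k<4C_2\ell^4$, then $\eps^{-1/2}=\bigO{\ell^6}$, and the first alternative holds trivially.
Assume therefore that $\lambda\le\frac14$.

Let $H=\begin{bmatrix}G&-\sqrt\eta\,\ve\end{bmatrix}$, with the notation of Section~\ref{sec:reduction}.
Let $H_i$ be the block of rows of $H$ known to player $i$, so that $\norm{H_i}^2\le3$.
Let $\Pi_i$ be the coordinate projection onto the variables in these rows, namely $z_{i-1}$ and $z_i$, together with $y$ when $i=2L$.
Player $i$ streams the non-zero rows of $(4\Pi_i-H_i^*H_i)^{1/2}$, and we add the public row that maps $(z,y)$ to $2y$.
Each $z_i$ appears in the rows of exactly two players, so the resulting matrix has Gram matrix $8I-H^*H$.
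Its largest eigenvalue is $8$, because $H$ has more columns than rows.
We round the rows so that the Gram matrix changes by at most $\eps$ in operator norm, and pad the real form with zero columns.

Let $(z,y)$ be a correct output with the padding coordinates removed.
These coordinates do not affect $\norm{\A\vv}$, so we may rescale $(z,y)$ to a unit vector.
Then $8-\norm{H(z,y)}^2\ge(1-\eps)(8-\eps)-\eps$, which gives
\[\norm{H(z,y)}\le4\sqrt\eps\le\frac\eta{200}.\]
Since $HH^*\succeq GG^*\succeq\eta^2I$, the vector $(z,y)$ is within distance $\frac1{200}$ of the kernel of $H$.
This kernel is spanned by $(\sqrt\eta\,G^{-1}\ve,1)$.
On the event of Lemma~\ref{lem:instance}, a unit vector in the kernel has last coordinate at least $1/\sqrt{101}$ in absolute value.
Hence $|y|\ge\frac1{20}$, and Lemma~\ref{lem:instance} produces $\hat x$ with
\[\norm{\ve-(I-\rho Z)\hat x}\le\frac1{10\sqrt k}.\]
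As in the proof of Theorem~\ref{thm:main}, we obtain a protocol with $2p$ turns and $2LpS$ bits to which Theorem~\ref{thm:protocol} applies.
Thus $\lambda(2p+2)\ge\ln5$, and so $p=\Omega(k/\ell^4)$.
The case $k=m$ contradicts $p<c\gamma^8d$, and otherwise $p=\Omega(\gamma^6/\sqrt\eps)$.
\end{proof}

\end{document}
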